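# THE AMBIGUITY SETS OF LINEAR ICA MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear ICA model whose sources are non-normal and have non-vanishing characteristic functions, the source distributions that fit a given mixture and mixing matrix are parametrized by a compact set of tuples of polynomials. We determine, for every mixing matrix, exactly which sets occur. The restriction imposed by normal components is the only one if and only if the sixth tensor powers of the columns are linearly independent. Otherwise a maximum principle imposes further restrictions. As consequences, an identifiable model with two sensors and five sources can have exactly two representations, or any other finite number. With two sensors and enough sources, every nonempty compact subset of a Euclidean space occurs, up to homeomorphism, as the set of all representations.

## 1. INTRODUCTION

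This paper studies what remains undetermined in a linear Independent Component Analysis (ICA) model when the mixing matrix is known but the source distributions are not unique. Eriksson and Koivunen [EK03] distinguished identifiability of the matrix from uniqueness of the distributions, and gave sufficient conditions for each. The obstacle to uniqueness comes from [KLR73]: the characteristic functions of competing sources may differ by the exponential of a polynomial. Goldberg [Gol73] had shown that such factors do occur, and it is remarked in [EK03] that no classification of the variables concerned was known to the authors.

We ask what the set of *all* solutions can be. Moving normal components between sources gives a convex family of solutions. Can there instead be exactly two? Can the solutions form a circle or a Cantor set? Is any shape forbidden?

Earlier work mostly gives conditions under which there is one solution. For source distributions see [KLR73, SR00, EK03, EK04], and for noisy models of full column rank see [For26]. Identifiability of the matrix in the presence of one normal source is characterized in [WS24]. The closest work is [Gol73, KS16, Ili18]. In particular, Il'inskii [Ili18] describes the individual polynomials that relate *some* pair of characteristic functions. These results produce non-unique models, but they do not determine all the solutions of those models. That requires a distribution which admits a prescribed set of polynomials and no others, and we construct such distributions here.

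Section 2 defines the ambiguity set of a model. Section 3 treats a single random variable, and Section 4 classifies the ambiguity sets. Section 5 applies the classification to the number of representations, and Section 6 concludes. All proofs are collected in the Appendix.

## 2. DEFINITIONS AND PROBLEM STATEMENT

Consider the model

$$\mathbf X=\mathsf A\mathbf S, \tag{1}$$

where $\mathbf S=(\mathbf s_1,\dots,\mathbf s_m)^T$ has independent non-degenerate real components and $\mathsf A$ is a $p\times m$ matrix with columns $\alpha_j$. All mixing matrices are *reduced*: no column is zero and no two are parallel. We write $\psi_{\mathbf s}$ for the characteristic function (c.f.) of $\mathbf s$. The model is *regular* if its sources are non-normal and their c.f.s have no zeros. These are the source assumptions of [EK03, Theorem 5.1(iii)].

A *representation* of $\mathbf X$ is any model $(\mathsf B,\mathbf R)$, regular or not and with any number of sources, such that $\mathsf B\mathbf R$ has the distribution of $\mathbf X$ up to translation. We identify representations that differ only by a common permutation of columns and sources, by scalings of columns compensated in the sources, and by translations of sources. Only the distributions of the sources matter. The model is *identifiable* if all representations can be written with the matrix $\mathsf A$.

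Let $\mathcal P$ be the space of real polynomials with $P(0)=P'(0)=0$, and let $\mathcal P_d$ consist of those of degree at most $d$. A *compact* subset of $\mathcal P$ always means a compact subset of some $\mathcal P_d$. Define

$$G(\mathbf s)=\{P\in\mathcal P:\ \psi_{\mathbf s}(t)e^{P(it)}\text{ is a c.f.}\},\qquad \Gamma=\{cz^2:c\ge0\}.$$

When moments exist, the factor with $P(z)=\sum c_kz^k$ adds $k!\,c_k$ to the $k$th cumulant. Adding an independent normal variable shows that $G(\mathbf s)+\Gamma=G(\mathbf s)$. By Lévy's continuity theorem, each $G(\mathbf s)\cap\mathcal P_d$ is closed.

The factors that cancel in the mixture form the space

$$N(\mathsf A)=\Big\{(P_1,\dots,P_m)\in\mathcal P^m:\ \sum_jP_j(\alpha_j^Tz)=0\text{ for all }z\in\mathbb R^p\Big\}.$$

Let $\mathsf A^{[k]}=\mathsf A\odot\dots\odot\mathsf A$ be the matrix with columns $\alpha_j^{\otimes k}$. A tuple lies in $N(\mathsf A)$ exactly when, for each $k$, its vector of coefficients of degree $k$ lies in $\ker\mathsf A^{[k]}$. Contraction with a vector $v$ gives

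$$\lambda\in\ker\mathsf A^{[k+1]}\quad\Longrightarrow\quad(\lambda_j\,\alpha_j^Tv)_j\in\ker\mathsf A^{[k]}. \tag{2}$$

We can choose $v$ with all $\alpha_j^Tv\neq0$. Hence, once $\mathsf A^{[k]}$ has rank $m$, so do all higher powers. This happens for $k\ge m-1$, because some product of $m-1$ linear forms vanishes on all columns except a chosen one. Thus $N(\mathsf A)$ is finite-dimensional.

The *ambiguity set* of a regular model is

$$\mathcal K(\mathsf A,\mathbf S)=N(\mathsf A)\cap\big(G(\mathbf s_1)\times\dots\times G(\mathbf s_m)\big). \tag{3}$$

The following proposition explains the name. It is essentially classical [KLR73].

**Proposition 2.1.** *Let the model (1) be regular.*

*(i) Every representation can be written with the columns $\alpha_j$, carrying sources with c.f.s $\psi_{\mathbf s_j}(t)e^{P_j(it)}$, $P_j\in G(\mathbf s_j)$, and possibly further columns $\beta_l$, carrying normal sources with variances $2c_l>0$. These satisfy*

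$$\sum_jP_j(\alpha_j^Tz)+\sum_lc_l(\beta_l^Tz)^2=0. \tag{4}$$

*(ii) The set $\mathcal K(\mathsf A,\mathbf S)$ is compact, and its points correspond bijectively to the representations with matrix $\mathsf A$.*

Our problem is to decide which subsets of $N(\mathsf A)$ have the form (3).

**Example 1.** For the matrix
$$\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix}$$
of [EK03, Example 2], the space $N(\mathsf A)$ is spanned by $(2,2,-1,-1)z^2$. Every ambiguity set is a point or a segment.

**Example 2.** For
$$\mathsf A=\begin{pmatrix}1&1&1&1&1\\-2&-1&0&1&2\end{pmatrix},$$
the tuple $(1,-4,6,-4,1)z^3$ lies in $N(\mathsf A)$. The proof of Theorem 5.1 gives sources for which this tuple and zero describe the only two representations. The two source vectors have smooth densities, and their cumulants of every order other than three agree.

## 3. EXPONENTIAL FACTORS

Some factors force the presence of others, because translations and mixtures of distributions are distributions. For a nonempty compact $K\subset\mathcal P$, define its *hull* $\widehat K$ as the set of $Q\in\mathcal P$ for which there is a probability measure $\rho$ on $K\times\mathbb R$ with

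$$e^{Q(z)}=\int e^{P(z)+xz}\,d\rho(P,x)\qquad\text{for all real }z. \tag{5}$$

This definition does not involve any source distribution. Taking $P$ fixed and $x$ normal shows that $K+\Gamma\subset\widehat K$. The first theorem says that (5) accounts for every factor that $K$ forces.

**Theorem 3.1 (Prescribing the factors).** *Let $K\subset\mathcal P$ be compact, with $0\in K$.*

*(i) If $K\subset G(\mathbf s)$, then $\widehat K\subset G(\mathbf s)$.*

*(ii) There is a non-normal variable $\mathbf s$, with a Schwartz density and a non-vanishing c.f., such that $G(\mathbf s)=\widehat K$.*

*Proof.* Given in the Appendix.

This classifies the sets $G(\mathbf s)$ within any compact window $W\subset\mathcal P$ containing zero. A set $K\subset W$ equals $G(\mathbf s)\cap W$ for some $\mathbf s$ if and only if it is compact, contains zero, and satisfies $\widehat K\cap W=K$.

The next theorem computes hulls. The equality $\widehat{\{0\}}=\Gamma$ is a form of Marcinkiewicz's theorem [Mar39], so the first two parts extend that theorem to mixtures.

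**Theorem 3.2 (Hulls).** *Let $K\subset\mathcal P$ be nonempty and compact.*

*(i) If the even parts of the members of $K$ take finitely many values, then $\widehat K=K+\Gamma$. This includes finite sets and sets of odd polynomials.*

*(ii) If $K\subset\mathcal P_5$, then $\widehat K=K+\Gamma$.*

*(iii) If $k\ge2$ and $K$ is the boundary of a bounded open subset $U$ of the plane $\operatorname{span}\{z^k,z^{2k}\}$, then $U\subset\widehat K$.*

*(iv) Let $V=\operatorname{span}\{z^k:k\in J\}$, where $J\subset\{3,4,\dots\}$ is finite and contains no pair $k,2k$. If $K\subset V$, then $\widehat K\cap V=K$.*

*Proof.* Given in the Appendix.

**Example 3.** The section of $G(\mathbf s)$ by the plane $\operatorname{span}\{z^3,z^4\}$ can be a circle through zero. The same is true with $z^5$ or $z^8$ in place of $z^4$. With $z^6$ it is impossible, since the circle forces the whole disc. The reason is that $e^{bz^3+cz^6}$ solves the heat equation $\partial_cu=\partial_b^2u$, and part (iii) is the corresponding maximum principle.

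## 4. AMBIGUITY SETS

For $K\subset N(\mathsf A)$, let $K_j\subset\mathcal P$ denote its $j$th projection.

**Theorem 4.1 (Classification of ambiguity sets).** *A set $K\subset N(\mathsf A)$ is the ambiguity set of a regular model with matrix $\mathsf A$ if and only if it is compact, contains zero, and*

$$K=N(\mathsf A)\cap\big(\widehat K_1\times\dots\times\widehat K_m\big). \tag{6}$$

*In that case the sources can be chosen with Schwartz densities.*

*Proof.* Given in the Appendix.

Call $K$ *normally closed* if

$$K=N(\mathsf A)\cap\big((K_1+\Gamma)\times\dots\times(K_m+\Gamma)\big). \tag{7}$$

This is the evident necessary condition. One may take each source from a different solution and add normal noise to it. If the resulting mixture has the correct distribution, one has another solution. The next theorem says when this condition is also sufficient.

**Theorem 4.2 (The sixth power criterion).** *The following are equivalent.*

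*(i) The ambiguity sets of regular models with matrix $\mathsf A$ are exactly the compact, normally closed subsets of $N(\mathsf A)$ containing zero.*

*(ii) $\operatorname{rank}\mathsf A^{[6]}=m$.*

*For every $\mathsf A$, a finite subset of $N(\mathsf A)$ containing zero is an ambiguity set if and only if it is normally closed.*

*Proof.* Given in the Appendix.

Condition (ii) holds whenever $m\le7$. Since sixth powers span the symmetric tensors of order six, it also holds for generic matrices with $m\le\binom{p+5}{6}$. With four sensors, for example, the explicit description (7) covers generic matrices with up to 84 sources. The uniqueness condition $\operatorname{rank}\mathsf A^{[2]}=m$ of [EK03], which is the case $N(\mathsf A)=\{0\}$, covers at most ten.

## 5. NUMBER OF REPRESENTATIONS

We now count all representations, including those with other matrices or additional sources. For an identifiable regular model, the ambiguity set lists all of them.

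**Theorem 5.1 (Number and shape of the solutions).**

*(i) If $\operatorname{rank}\mathsf A^{[3]}=m$, every regular model with matrix $\mathsf A$ has either one representation or a continuum of them, and its ambiguity set is a convex polytope.*

*(ii) If $\operatorname{rank}\mathsf A^{[3]}<m$, every nonempty compact $C\subset\mathbb R$ is homeomorphic to the ambiguity set of an identifiable regular model with matrix $\mathsf A$. Its source distributions can be chosen arbitrarily close, in the weak topology, to any $m$ given distributions.*

*(iii) If $\mathsf A$ has two rows and at least $4n+3$ columns, $n\ge1$, every nonempty compact $C\subset\mathbb R^n$ is homeomorphic to the ambiguity set of an identifiable regular model with matrix $\mathsf A$.*

*Proof.* Given in the Appendix.

Thus a matrix admits a regular model with exactly two representations if and only if the cubes of its columns are linearly dependent. This requires at least five sources, so Example 2 is as small as possible. For such a matrix, the models with any prescribed positive finite number of representations are weakly dense. In particular, an isolated representation need not be the only one.

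## 6. CONCLUSION

We classified the ambiguity sets of linear ICA models with non-normal sources and non-vanishing c.f.s. When the sixth powers of the columns are independent, the classification reduces to the elementary condition (7). In general it uses the hull (5). We have not classified the entire unbounded sets $G(\mathbf s)$, or the additional ambiguities that zeros of c.f.s can cause.

## A. PROOFS

We use two classical facts. By Fréchet's theorem, a continuous function whose differences of some fixed order vanish for every step is a polynomial. By Marcinkiewicz's theorem, a c.f. which is the exponential of a polynomial is normal or degenerate. Proofs of both can be found in [For26].

**Proof of Proposition 2.1.**

(i) Given a second representation, scale its columns so that those parallel to columns of $\mathsf A$ equal them. List the distinct columns of the two matrices as $\gamma_1,\dots,\gamma_n$, starting with those of $\mathsf A$, and give missing sources the value zero. Then
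$$e^{ib^Tt}\prod_j\psi_{\mathbf r_j}(\gamma_j^Tt)=\prod_j\psi_{\mathbf s_j}(\gamma_j^Tt)$$
for some $b$, so no factor vanishes. Let $h_j$ be the continuous logarithm of $\psi_{\mathbf r_j}/\psi_{\mathbf s_j}$ with $h_j(0)=0$. We have $\sum_jh_j(\gamma_j^Tt)=-ib^Tt$.

Fix $j$. For each $l\ne j$, choose $v_l$ with $\gamma_l^Tv_l=0$ and $\gamma_j^Tv_l=1$. Differences with steps $uv_l$ remove all summands except the $j$th. Two further differences with step $uv$, where $\gamma_j^Tv=1$, remove the right side. Hence $\Delta_u^{n+1}h_j=0$ for every $u$, and $h_j$ is a polynomial.

Since $h_j(-t)=\overline{h_j(t)}$, a translation of $\mathbf r_j$ gives $h_j(t)=P_j(it)$ with $P_j\in\mathcal P$. By Marcinkiewicz's theorem, a column present in only one representation carries a normal source. So no $\alpha_j$ is missing, the additional sources are normal, and (4) follows.

(ii) The correspondence follows from (i) and (3). Distinct tuples give distinct representations, because translations change only linear terms. The set is closed by Lévy's theorem.

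For compactness, take a sequence of tuples $(P_j^{(n)})_j$ in the set, with sources $\mathbf r_j^{(n)}$. If $\alpha_j^Tv=1$, then $\mathbf r_j^{(n)}$ plus an independent variable has the distribution of $v^T\mathbf X$. Consequently, if $\Pr(|v^T\mathbf X|\le M)>1-\eta$, some interval of length $2M$ contains $\mathbf r_j^{(n)}$ with probability greater than $1-\eta$. These variables are therefore tight after subtracting their medians $x_n$. Along a subsequence, their c.f.s converge locally uniformly, so $P_j^{(n)}(it)-ix_nt$ converges uniformly near zero. The degrees are bounded, and hence the coefficients converge. Repeat this for each $j$. □

**Notation.** Write $\tilde f(t)=\int e^{itx}f(x)\,dx$, $D=d/dx$, and
$$e^{P(z)}=\sum_{k\ge0}b_k(P)z^k,\qquad T_P=e^{P(-D)}.$$
On polynomials, $T_P$ is given by the terminating series $\sum b_k(P)(-D)^k$. On Schwartz functions we define it by the Fourier multiplier $e^{P(it)}$, whenever the product is again a Schwartz function. In both cases $T_PT_Q=T_{P+Q}$. If $f$ is the density of $\mathbf s$ and $T_Pf$ is defined, then $P\in G(\mathbf s)$ exactly when $T_Pf\ge0$.

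The first lemma separates a polynomial from a hull. Its first step follows the Riesz–Haviland argument for the moment problem [Akh65].

**Lemma A.1.** *If $K$ is nonempty and compact and $Q\notin\widehat K$, there are a real polynomial $g$ of even degree $2n$ and a constant $c>0$ such that*
$$T_Qg(0)<0,\qquad T_Pg(x)\ge c(1+|x|)^{2n}\quad(P\in K,\ x\in\mathbb R).$$

*Proof.* The hull commutes with translation in $\mathcal P$. Replacing $K$ by $K-Q$, and applying $T_{-Q}$ to the resulting polynomial, we may assume $Q=0$.

Suppose that $g(0)\ge0$ for every polynomial $g$ satisfying $T_Pg\ge0$ for all $P\in K$. We will show that $0\in\widehat K$.

*Step 1: a representing measure.* Let $E$ consist of the functions $F_g(P,x)=(T_Pg)(-x)$ on $K\times\mathbb R$, with $g$ a real polynomial. Since $T_P$ is invertible, $L(F_g)=g(0)$ is a well-defined functional on $E$. It is positive by assumption.

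Let $E'$ consist of the continuous functions on $K\times\mathbb R$ bounded in modulus by a polynomial in $x$. The space $E$ contains the constants, and $T_Px^{2n}$ is monic with coefficients bounded over $K$. Thus every member of $E'$ is majorized by a member of $E$. Under this condition, M. Riesz's extension theorem extends $L$ to a positive functional on $E'$.

On compactly supported functions, $L$ is integration against a measure $\rho$. Take continuous cutoffs $0\le\chi_R(x)\le1$ of compact support, equal to one on $[-R,R]$ and increasing with $R$. For $0\le F\in E'$,
$$0\le L\big(F(1-\chi_R)\big)\le R^{-2}L(x^2F).$$
Hence $L(F)=\int F\,d\rho$ on all of $E'$. In particular, $\rho$ is a probability measure under which $x$ has all moments. Taking $g(y)=(-y)^n/n!$ gives

$$\int\sum_{k=0}^nb_k(P)\frac{x^{n-k}}{(n-k)!}\,d\rho=0\qquad(n\ge1). \tag{8}$$

The integrand is the coefficient of $z^n$ in $e^{P(z)+xz}$.

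*Step 2: an exponential moment.* Let $B\ge1$ bound $|e^{P(z)}|$ for $P\in K$ and $|z|=1$. Cauchy's estimate gives $|b_k(P)|\le B^k$. For even $n$, put $M=(\int x^n d\rho)^{1/n}$. By (8) and Hölder's inequality,
$$M^n\le\sum_{k=1}^n(nB)^kM^{n-k}.$$
Thus $M\le2nB$. Summing the series for $\cosh$ gives $\int e^{|x|/(6B)}d\rho<\infty$.

*Step 3: all exponential moments.* Let $I$ be the interior of $\{u\in\mathbb R:\int e^{ux}d\rho<\infty\}$. It is an interval containing zero. The function $\int e^{P(z)+xz}d\rho$ is analytic for $\operatorname{Re}z\in I$, and equals one there by (8).

For $u\in I$, take the image of the probability measure $e^{P(u)+xu}\rho$ under
$$(P,x)\longmapsto\big(P(u+z)-P(u)-P'(u)z,\ x+P'(u)\big).$$
This image also satisfies (8). Step 2 applies to it, with $B$ bounded as long as $u$ is bounded. Therefore $(u-\delta,u+\delta)\subset I$, where $\delta>0$ is uniform on bounded subsets of $I$. It follows that $I=\mathbb R$. Hence $0\in\widehat K$, a contradiction.

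There is therefore a polynomial $g_0$ with $g_0(0)<0$ and $T_Pg_0\ge0$ for all $P\in K$. Take $2n>\deg g_0$ and put $g=g_0+\eta(x^{2n}+C)$, first choosing $C$ large and then $\eta>0$ small. □

Let $\mathcal B$ be the space of real Schwartz functions with compactly supported Fourier transform. The next lemma is a version of Goldberg's auxiliary function. The idea of dilating it to obtain (9) is also his; see [Gol73, Ili18]. We include a construction with the additional properties needed here.

**Lemma A.2.** *There is a strictly positive density $w\in\mathcal B$ with $\tilde w\ge0$ and $|w^{(k)}|\le w$ for all $k$.*

*Proof.* Take $0\ne u\in\mathcal B$ with $\tilde u$ supported in $[-1,1]$, and put
$$v=\sum_{j\ge0}4^{-j}\big(u^{(j)}\big)^2.$$
Each Schwartz seminorm of $u^{(j)}$ grows at most polynomially in $j$. So the series converges in the Schwartz space, and $\tilde v$ is supported in $[-2,2]$. Since $u$ is analytic and nonzero, $v>0$.

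We have $\sum_j4^{-j}(u^{(j+l)})^2\le4^lv$. The Leibniz rule and the Cauchy–Schwarz inequality give
$$|v^{(k)}|\le\sum_l\binom kl2^l2^{k-l}v=4^kv.$$
Convolution with $v(-x)$ preserves this bound and makes the transform nonnegative. Dilation and normalization give $w$. □

Put $w_\varepsilon(x)=\varepsilon w(\varepsilon x)$. For an entire function $F(z)=\sum F_kz^k$, the Taylor series of $F(it)$ converges uniformly on the support of $\tilde w_\varepsilon$. Hence

$$|F(-D)w_\varepsilon-F(0)w_\varepsilon|\le w_\varepsilon\sum_{k\ge1}|F_k|\varepsilon^k. \tag{9}$$

**Lemma A.3.** *If $K$ is nonempty and compact and $Q\notin\widehat K$, there is $h\in\mathcal B$ such that $T_Qh(0)<0$ and $T_Ph>0$ for all $P\in K$.*

*Proof.* Take $g$ from Lemma A.1 and put $h=gw_\varepsilon\in\mathcal B$. With $F=e^P$, the Leibniz rule and (9) give
$$T_Ph=\sum_{j=0}^{2n}\frac{(-D)^jg}{j!}\,F^{(j)}(-D)w_\varepsilon
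=w_\varepsilon\Big(T_Pg+O(\varepsilon)(1+|x|)^{2n}\Big),$$
uniformly in $x\in\mathbb R$ and $P\in K\cup\{Q\}$. Choose $\varepsilon$ small. □

We now combine countably many of these functions by a gliding hump construction. Let $W_n$ consist of the members of $\mathcal P_n$ whose coefficients have modulus at most $n$, and put
$$\|f\|_n=\sup_{P\in W_n}\ \max_{0\le k,l\le n}\ \sup_x|x^kD^lT_Pf(x)|.$$
Let $\mathcal C$ be the space of real Schwartz functions for which every $T_Pf$ is a Schwartz function and all these norms are finite. It contains $\mathcal B$ and is invariant under translations and dilations. If $f_n\in\mathcal B$ and $\|f_n\|_n\le2^{-n}$, then $\sum f_n\in\mathcal C$, and every $T_P$ acts on the sum termwise. A density in $\mathcal C$ is non-normal, since $\tilde f(t)e^{t^4}$ is bounded.

**Lemma A.4.** *Let $K$ be compact, with $0\in K$. Let $f_0\in\mathcal C$ be a density such that $\tilde f_0$ has no zeros and $T_Pf_0\ge0$ for all $P\in K$. Arbitrarily close to $f_0$ in $L^1$, there is a density in $\mathcal C$ with non-vanishing transform whose variable $\mathbf s$ satisfies $K\subset G(\mathbf s)\subset\widehat K$.*

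*Proof.* For $h\in\mathcal B$, the map $Q\mapsto T_Qh(0)$ is continuous on each $\mathcal P_d$. Apply Lemma A.3, multiply by positive constants, and take a countable subcover in each $\mathcal P_d$. This gives compact sets $L_1,L_2,\dots$ covering $\mathcal P\setminus\widehat K$, and functions $h_n\in\mathcal B$, such that
$$T_Ph_n>0\quad(P\in K),\qquad T_Qh_n(0)\le-3\quad(Q\in L_n).$$

Fix $\eta>0$. Set $f_n(x)=\varepsilon_nh_n(x-x_n)$, where $\varepsilon_n=x_n^{-n-1}$. Choose the $x_n\ge1$ successively, so large that

- (a) $\|f_n\|_n\le2^{-n}$ and $\|f_n\|_{L^1}\le2^{-n}\eta$;
- (b) $|\tilde f_n|\le2^{-n-1}|\tilde f_0|$ everywhere;
- (c) $|T_Q(f_0+\dots+f_{n-1})(x_n)|\le\varepsilon_n$ for $Q\in L_n$;
- (d) $\sup_x|T_Qf_n(x)|\le2^{-n}\varepsilon_k$ for $Q\in L_k$ and $1\le k<n$.

Each condition holds for all sufficiently large $x_n$. For (a), note that $\|f_n\|_n=O(1/x_n)$. For (b), $|\tilde f_0|$ has a positive minimum on the support of $\tilde h_n$. The left side of (c) is $O(x_n^{-n-2})$, uniformly on $L_n$. The left side of (d) is $O(\varepsilon_n)$.

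Let $f=\sum_{n\ge0}f_n\in\mathcal C$. Then $T_Pf\ge0$ for $P\in K$, and in particular $f\ge0$. By (b), $|\tilde f|\ge|\tilde f_0|/2$. For $Q\in L_n$, conditions (c) and (d) give
$$T_Qf(x_n)\le\varepsilon_n-3\varepsilon_n+\varepsilon_n<0.$$
Thus $f/\int f$ has the required properties, and its $L^1$ distance from $f_0$ is at most $2\eta$. □

**Proof of Theorem 3.1.**

(i) Since $K$ is compact, (5) implies that $x$ has all exponential moments. Both sides are therefore entire, and (5) holds for complex $z$. Hence
$$\psi_{\mathbf s}(t)e^{Q(it)}=\int\psi_{\mathbf s}(t)e^{P(it)}e^{ixt}\,d\rho(P,x)$$
is a mixture of c.f.s, and so is a c.f.

(ii) By (i) and Lemma A.4, it suffices to construct $f_0$. Use (9) to choose $\varepsilon$ such that $T_Pw_\varepsilon\ge w_\varepsilon/2$ for all $P\in K$. Enumerate the rationals as $\omega_1,\omega_2,\dots$. Applying (9) to $F(z)=e^{P(z\mp i\omega_n)}$ gives constants $C_n$ with
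$$|T_P(w_\varepsilon\cos\omega_nx)|\le C_nw_\varepsilon\qquad(P\in K).$$
Choose $\delta_n>0$ so that $\delta_nC_n\le2^{-n-2}$ and $\delta_n\|w_\varepsilon\cos\omega_nx\|_n\le2^{-n}$. Then
$$v=w_\varepsilon\Big(1+\sum_{n\ge1}\delta_n\cos\omega_nx\Big)$$
belongs to $\mathcal C$ and satisfies $T_Pv\ge w_\varepsilon/4$ for $P\in K$. Its transform is a sum of positive multiples of all rational translates of $\tilde w_\varepsilon$. Since $\tilde w_\varepsilon$ is nonnegative, and positive near zero, $\tilde v$ is positive everywhere. Take $f_0=v/\int v$. □

The next lemma is used to compute hulls. Inequality (10) in its proof adapts the ridge inequality from the theory of analytic c.f.s.

**Lemma A.5.** *Suppose that (5) holds with $Q=0$, and write $\ell(z)=P(z)+xz$.*

*(i) Almost surely, $\ell$ is zero or has even degree and negative leading coefficient.*

*(ii) If, outside a null set, the leading term of $\ell$ takes finitely many values, then $P\in-\Gamma$ almost surely.*

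*Proof.* By Tonelli's theorem, $\int_{\mathbb R}e^{\ell(u)}(1+u^2)^{-1}du$ has expectation $\pi$. It is therefore finite almost surely, which proves (i).

For (ii), discard the exceptional null sets. Let $k$ be the largest degree occurring with positive probability, and suppose that $k\ge4$. For an event $E$, the function $M_E(z)=\int_Ee^{\ell(z)}d\rho$ is entire and is at most one on the real axis. Hence

$$|M_E(z)|\le\operatorname*{ess\,sup}_E\ \exp\big(\operatorname{Re}P(z)-P(\operatorname{Re}z)\big). \tag{10}$$

Take $E=\{\deg\ell=k\}$. Since $M_E=1-M_{E^c}$, applying (10) to $E^c$ gives
$$\log|M_E(re^{i\theta})|\le Cr^{k-2}\qquad(r\ge1)$$
for all $\theta$. On $E$, the leading coefficient is at most some $-c_0<0$. On a small arc about $\theta=2\pi/k$, we have $\cos k\theta-\cos^k\theta\ge\kappa>0$. On that arc, (10) gives
$$\log|M_E(re^{i\theta})|\le-c_0\kappa r^k+Cr^{k-1}.$$
The mean of $\log|M_E|$ over $|z|=r$ therefore tends to $-\infty$. By Jensen's formula it is at least $\log\rho(E)>-\infty$, a contradiction. Thus $\deg\ell\le2$ almost surely, and (i) finishes the proof. □

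**Proof of Theorem 3.2.**

(i) Let $Q\in\widehat K$, and apply Lemma A.5 to $K-Q$. By its first part, the leading term of $\ell$ is almost surely that of the even part of $P-Q$. There are finitely many possibilities, so $P-Q\in-\Gamma$ almost surely. Hence $Q\in K+\Gamma$.

(ii) Let $Q\in\widehat K$. If $\deg Q>5$, all members of $K-Q$ have the same leading term of degree greater than five, contrary to Lemma A.5(ii). So we may translate within $\mathcal P_5$ and assume $Q=0$.

By Lemma A.5(i), $\rho$ is carried by those members of $K$ which have the form
$$P(z)=az^2+bz^3-cz^4,\qquad c\ge0.$$
They form a compact set. Suppose that $K$ does not meet $-\Gamma$. On this compact set we then have $|a|\le C$ and $\max(a,|b|,c)\ge\delta$, for some $C,\delta>0$.

The following convex combination eliminates $x$:
$$\tfrac13\ell(2u)+\tfrac23\ell(-u)=2au^2+2bu^3-6cu^4.$$
By convexity and (5), its exponential has integral at most one. Taking $u=\pm t/2$ with $t>0$, and using $c\ge0$, we get

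$$\int\exp\big(\tfrac12at^2+\tfrac14|b|t^3-ct^4\big)\,d\rho\le2. \tag{11}$$

Now put $z=it$ in (5). Split the integral according to whether $|b|\ge\delta$, $a\ge\delta$ or $c\ge\delta$, and use (11) on the first part. This gives
$$1\le\int e^{-at^2-ct^4}d\rho\le2e^{3Ct^2/2-\delta t^3/4}+e^{-\delta t^2}+e^{Ct^2-\delta t^4}.$$
The right side tends to zero as $t\to\infty$. This contradiction shows that $0\in K+\Gamma$.

(iii) Let $Q\in U$ and let $(B_u)_{u\ge0}$ be a standard Brownian motion. The path
$$P_u(z)=Q(z)+B_uz^k-\tfrac12uz^{2k}$$
first leaves $U$ at a stopping time $\tau$, which is bounded because $U$ is bounded. We have $P_\tau\in K$. For each real $z$, optional stopping of the exponential martingale gives $\mathrm E\,e^{P_\tau(z)}=e^{Q(z)}$. This is (5) with $x=0$.

(iv) Translating within $V$, it suffices to show that $0\in\widehat K$ implies $0\in K$. The coefficient of $z^2$ in (5) gives $\int x^2d\rho=0$. Suppose that $P$ is not almost surely zero, and let $k$ be the least degree whose coefficient $c_k$ is not almost surely zero. Since $2k\notin J$, the coefficient of $z^{2k}$ gives $\int c_k^2\,d\rho=0$, a contradiction. □

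**Proof of Theorem 4.1.** An ambiguity set $K$ contains zero and is compact by Proposition 2.1. Theorem 3.1(i) gives $K_j\subset\widehat K_j\subset G(\mathbf s_j)$, and (6) follows from (3).

Conversely, use Theorem 3.1(ii) to choose independent sources with $G(\mathbf s_j)=\widehat K_j$. The model is regular, and its ambiguity set is $K$ by (3) and (6). □

**Proof of Theorem 4.2.** If $\operatorname{rank}\mathsf A^{[6]}=m$, then $N(\mathsf A)\subset\mathcal P_5^m$. Conditions (6) and (7) then coincide by Theorem 3.2(ii). For finite sets they coincide by Theorem 3.2(i).

Now suppose that $0\ne\lambda\in\ker\mathsf A^{[6]}$. Three applications of (2) give $\mu\in\ker\mathsf A^{[3]}$ with the same support as $\lambda$. Put
$$K^0=\{(b\mu_jz^3+c\lambda_jz^6)_j:\ (b-1)^2+c^2=1\},\qquad K=N(\mathsf A)\cap\prod_jK^0_j.$$
The set $K$ is compact, contains zero, and has the same projections as $K^0$.

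A tuple in $N(\mathsf A)\cap\prod_j(K_j+\Gamma)$ has quadratic coefficients $c_j\ge0$ with $\sum c_j(\alpha_j^Tz)^2=0$. They all vanish, so $K$ is normally closed.

If $\lambda_j\ne0$, then $K_j$ is an ellipse with centre $\mu_jz^3$. This centre lies in $\widehat K_j\setminus K_j$ by Theorem 3.2(iii). If $\lambda_j=0$, then $\mu_jz^3=0\in K_j$. Thus $(\mu_jz^3)_j$ belongs to the right side of (6) but not to $K$, and $K$ is not an ambiguity set. □

**Proof of Theorem 5.1.**

(i) All tuples in $N(\mathsf A)$ are quadratic. Each set $\{c:cz^2\in G(\mathbf s_j)\}$ is closed and stable under increasing $c$. It is bounded below, because c.f.s have modulus at most one, so it is a half-line. The compact set (3) is therefore a polytope.

If there is a second representation, (4) shows that its $P_j$ are quadratic and not all zero. Multiplying all $P_j$ and $c_l$ by $\theta\in(0,1]$ gives a continuum of distinct representations.

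For the other two parts we use the following observation. Suppose that $G(\mathbf s_j)=K_j+\Gamma$, where each $K_j$ consists of odd polynomials. The quadratic part of (4) is then a vanishing sum of nonnegative forms. Hence there are no additional columns, and $P_j\in K_j$. The model is identifiable, and

$$\mathcal K(\mathsf A,\mathbf S)=N(\mathsf A)\cap\prod_jK_j. \tag{12}$$

By Theorems 3.1(ii) and 3.2(i), such regular sources exist whenever the $K_j$ are compact sets of odd polynomials containing zero. We also translate $C$ so that $0\in C$.

(ii) Choose $0\ne\lambda\in\ker\mathsf A^{[3]}$ with minimal support, and put $K_j=\{y\lambda_jz^3:y\in C\}$. By minimality, every kernel vector supported within the support of $\lambda$ is a multiple of $\lambda$. Thus (12) equals $\{(y\lambda_jz^3)_j:y\in C\}$, which is homeomorphic to $C$.

For the approximation statement, first approximate each given distribution by that of a variable $\mathbf d_j$ supported on finitely many points of a lattice $h\mathbb Z$. Its c.f. is a Laurent polynomial in $e^{iht}$. Multiply its mass at $kh$ by $r^k$ and renormalize. For all but finitely many $r>0$, the resulting c.f. has no real zeros. Taking $r$ close to one, we may assume that $\psi_{\mathbf d_j}$ has no zeros.

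Let $\mathbf s_j$ be the sources just constructed, whose densities lie in $\mathcal C$. For small $\delta>0$, the independent sum $\mathbf d_j+\delta\mathbf s_j$ is weakly close to $\mathbf d_j$. It has a density in $\mathcal C$ and a non-vanishing c.f., and it admits all factors in $\delta^3K_j$. Lemma A.4, together with Theorems 3.1(i) and 3.2(i), gives an arbitrarily close distribution whose set of factors is exactly $\delta^3K_j+\Gamma$. The preceding argument now applies with $\delta^3C$ in place of $C$.

(iii) Set $K_j=\{0\}$ for any columns beyond the first $4n+3$. To compute (12), we may then assume $m=4n+3$. After changing sensor coordinates and scaling columns, write $\alpha_j=(1,\xi_j)^T$ with distinct $\xi_j$. Put $\lambda_j=\prod_{l\ne j}(\xi_j-\xi_l)^{-1}$.

Lagrange interpolation gives $\sum_j\lambda_jq(\xi_j)=0$ whenever $\deg q\le m-2$. Counting dimensions, we obtain

$$\ker\mathsf A^{[k]}=\{(\lambda_jq(\xi_j))_j:\ \deg q\le m-2-k\}\qquad(2\le k\le m-2). \tag{13}$$

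For $y\in C$, define
$$P_j^y(z)=\lambda_j\Big(|y|^2z^{m-2}+\sum_{i=1}^ny_iz^{m-2-2i}\Big),\qquad K_j=\{P_j^y:y\in C\}.$$
All exponents are odd and at least three. By (13), the map $y\mapsto(P_j^y)_j$ is a continuous injection of $C$ into the set (12).

Conversely, a point of (12) has the form $(P_j^{y(j)})_j$ with $y(j)\in C$. By (13), $|y(j)|^2$ is a constant $\kappa$ independent of $j$, and $y_i(j)=q_i(\xi_j)$ for real polynomials $q_i$ of degree at most $2i$. The polynomial $\sum_iq_i^2-\kappa$ has degree at most $4n$ and has $m>4n$ zeros, so it vanishes identically. Leading terms of real squares cannot cancel, and therefore every $q_i$ is constant. All the $y(j)$ coincide. The injection is thus onto, and it is a homeomorphism because $C$ is compact. □

## B. REFERENCES

[Akh65] N.I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, 1965.

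[EK03] J. Eriksson and V. Koivunen. Identifiability and separability of linear ICA models revisited. In *Proc. 4th Int. Symp. on Independent Component Analysis and Blind Signal Separation*, Nara, Japan, 2003.

[EK04] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

[For26] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[Gol73] A.A. Goldberg. On a question by Yu.V. Linnik. *Doklady AN SSSR*, 211:31–34, 1973. In Russian.

[Ili18] A. Il'inskii. On notions of Q-independence and Q-identical distributiveness. arXiv:1801.04090, 2018.

[KLR73] A.M. Kagan, Yu.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[KS16] A.M. Kagan and G.J. Székely. An analytic generalization of independence and identical distributiveness. *Statistics and Probability Letters*, 110:244–248, 2016.

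[Mar39] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618, 1939.

[SR00] G.J. Székely and C.R. Rao. Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā, Series A*, 62:193–202, 2000.

[WS24] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.
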